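\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\p}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Win}{\mathrm{Win}}

\title{``Guess Who?'' with a Biased Deck:\\ Ranked Questions and Delayed Bold Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nica solved ``Guess Who?'' for equally likely characters, and found that large
boards are described by a continuous game. We ask how much of this survives
when some characters are likelier than others. In the continuous game, for
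arbitrary densities on bounded pools, there is an optimal strategy that uses
only the order of the likelihoods. The first player wins with probability
$\p(\lceil\log_2X\rceil\le\lceil\log_2Y\rceil)$, where $X$ and $Y$ are the
likelihood ranks of the secrets. In the ordinary game, played on public
information with likelihoods within a factor $1+\delta$, this strategy and
formula hold on large boards up to an error of order
$(\delta/\sqrt{\log(1/\delta)})^{\log_34}$. As $\delta\to0$, this order is exact
in the worst case. In particular, an arbitrarily small bias can stop the
ordinary game from converging to the continuous one, because the trailing
player profits from postponing bold play.
\end{abstract}

\section{Introduction}

In ``Guess Who?'', each of two players is looking for a secret character. They
ask ``Yes''/``No'' questions in turn, and whoever is first left with a single
candidate wins. Nica \cite{Nica} solved the game for uniformly distributed
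secrets: the leader bisects, and the trailer makes a bold bid to take the lead.
He discovered the winning probability through a game of infinite length,
``Continuous Guess Who?'', which matches the ordinary game on pools of sizes
$n,m$ up to an error $O(1/nm)$.

Is this picture stable when the deck is biased? A question is then no longer
described by its size, since the player must also decide \emph{which} candidates
to ask about. Our assumptions are as follows.
\begin{itemize}
\item Player 1 (she) seeks $X\in\{1,\dots,n\}$ and Player 2 (he) seeks
$Y\in\{1,\dots,m\}$, where $n,m\ge2$. The secrets are independent, with
probabilities proportional to known weights $p_1\ge\dots\ge p_n>0$ and
$q_1\ge\dots\ge q_m>0$. The \textbf{bias is at most $\delta$} if
$p_1/p_n\le1+\delta$ and $q_1/q_m\le1+\delta$.
\item Player 1 starts. A player may ask about any nonempty proper subset of
their pool. This subset is called a \textbf{bid}.
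\item As in \cite{Nica}, the answers are chance moves, and the players act only
on the public record of questions and answers. One may imagine that a referee
holds both secrets.
\end{itemize}

Write $\ell(r)=\lceil\log_2r\rceil$. The \textbf{rank} of a candidate is its
place in the current pool, listed in order of the labels, so that the likeliest
comes first. For a player with $a$ candidates whose opponent has $b$, the
\textbf{ranked strategy} is:
\begin{itemize}
\item If $\ell(a)\le\ell(b)$, bid all the candidates of even rank.
\item If $\ell(a)>\ell(b)$, bid the candidates of ranks $2,4,6,\dots,2^{\ell(b)}$.
\end{itemize}
These bids have the same sizes as Nica's. Let $p^\star$ be the probability that
Player 1 wins under optimal play, and put
\begin{equation}\label{eq:Phi}
\Phi=\p\big(\ell(X)\le\ell(Y)\big),\qquad
\ep(\delta)=\left(\frac{\delta}{\sqrt{\log(1/\delta)}}\right)^{\log_34}.
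\end{equation}

\begin{thm}[Strategy and Winning Probability for a Biased Deck]\label{thm:main}
There are absolute constants $c,C,\delta_0>0$ with the following properties.
\begin{itemize}
\item[(a)] Suppose the bias is at most $\delta\in(0,\frac12]$, and let
$E=C\ep(\delta)+4/(nm)$. Against every opponent, the ranked strategy wins with
probability at least $\Phi-E$ for Player 1, and at least $1-\Phi-E$ for
Player 2. In particular $|p^\star-\Phi|\le E$.
\item[(b)] For every $\delta\in(0,\delta_0)$ there are positive integers $k$ and
$H<2^k$ for which the following holds. Let $\Gamma_K$ be the game with
$m=2^{k+K}$ and $n=2m$, in which $2^KH$ of Player 1's candidates have weight
$1+\delta$ and all other weights are $1$. Then $\Phi(\Gamma_K)$ has a limit
$\Phi_\infty$ as $K\to\infty$, and
\[
p^\star(\Gamma_K)\ \ge\ \Phi_\infty+c\,\ep(\delta)\qquad\text{for all }K\ge0.
\]
If Player 1 uses only bid sizes that are optimal in the uniform game, she can
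guarantee no more than $\Phi_\infty+o(1)$ in $\Gamma_K$.
\end{itemize}
\end{thm}

The theorem is proved in Section \ref{sec:proof}. Since $\log_34=1.26\ldots>1$,
part (a) determines the effect of a small bias on a large board to first order.
Part (b) shows that the error term has the right order, logarithm included. We
do not determine $p^\star$ for strongly biased decks in the ordinary game.

\subsection{Ranked Questions}

It is tempting to spend a bold bid on the likeliest candidates. This can lose
at first order. Take $m=2^k$ and $n=2m$ with $k$ large. Give a quarter of
Player 1's candidates weight $1+\delta$, and let all other weights be $1$. If
she bids that quarter, both outcomes are uniform games, and Nica's formula gives
her the limiting winning probability $\frac{8+4\delta}{24+6\delta}$. By
Theorem \ref{thm:main}, the ranked strategy gives her
$\frac{8+5\delta}{24+6\delta}-o(\delta)$.

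Other treatments of the game are due to O'Neill \cite{ONeill} and to Cushing et
al.\ \cite{Cushing}, the latter for the official rules and for questions with
three responses. Cauwet and Teytaud \cite{CT} optimize strategies numerically.
As far as we know, all of this work concerns equally likely characters.
Competition between codes for a non-uniform source was studied by Cover
\cite{Cover} and by Immorlica et al.\ \cite{Duel}. There the two codes are
chosen in advance and applied to the same secret, so nobody reacts to an
opponent's progress.

The ingredients of \eqref{eq:Phi} are familiar in information theory. The
likelihood rank is the number of guesses studied by Massey \cite{Massey}. Its
logarithm is, up to rounding, the length of an optimal one-to-one code
\cite{AO}. Asking whether the rank is even or odd is the best single question
before guessing begins. Ardimanov, Shayevitz and Tamo \cite{AST} proved this
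even for a noisy answer, settling a conjecture of Burin and Shayevitz.

\subsection{``Continuous Guess Who?'' and Delayed Bold Play}

In the continuous game, defined in Section \ref{sec:cont}, there is no error
term and no restriction on the bias.

\begin{thm}\label{thm:cont}
Let $X$ and $Y$ be independent, with non-increasing densities on bounded
intervals $(0,x]$ and $(0,y]$. In ``Continuous Guess Who?'', a randomized form of
the ranked strategy wins against every opponent with probability at least
$\Phi$ for Player 1, and at least $1-\Phi$ for Player 2. Hence it is optimal and
the value of the game is $\Phi$.
\end{thm}

For constant densities, $\Phi$ is Nica's log-periodic function
$p^\star_\infty(x,y)$. The games $\Gamma_K$ in Theorem \ref{thm:main}(b) are finer
and finer discretizations of one continuous game, whose value is $\Phi_\infty$.
So the convergence of the ordinary game to the continuous game can be destroyed
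by an arbitrarily small bias.

Here is the idea behind the rate. From pools of size about $2^k$, Nica's
strategies produce a tree with about $3^k$ leaves and width about $3^k/\sqrt k$.
Rounding effects in this tree cancel almost perfectly for a uniform deck. They
leave the trailer just $\frac23$ of one pair $(X,Y)$ short of the continuous
formula. A bias can spoil the cancellation across the width of the tree, which
is worth about $\delta3^k/\sqrt k$ pairs. The trailer can choose $k$, by
bisecting until the pools have that size. She waits until
$\delta3^k/\sqrt k$ is of order one, at which point a pair has probability about
$4^{-k}\asymp\ep(\delta)$.

\subsection{Races with Prior Information}

Nica proposes the game as a model of firms racing to a discovery. Such firms
rarely think all approaches equally promising. In this model, when the
differences are small, a firm loses very little by knowing only how its
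approaches rank. It should divide the promising ones evenly between the two
outcomes of each experiment. The last small advantage, however, can depend on
\emph{when} the trailing firm takes its risk.

\section{The Model}\label{sec:model}

\begin{defn}
A \textbf{position} is a triple $s=\langle A,B,P_i\rangle$, where $A$ and $B$ are
the pools of Players 1 and 2, and Player $i$ is to move. A move splits the
mover's pool into two nonempty parts. This produces two \textbf{children}
$s',s''$, with the other player to move, and the answer selects one of them. A
position is terminal when a pool is a singleton, and the owner of that pool
wins.
\end{defn}

This is a finite simple stochastic game in the sense of Condon \cite{Condon}. It
is convenient not to normalize probabilities. Give the pair $(i,j)$ weight
$p_iq_j$, and let $V(s)$ be the total weight of the pairs in $A\times B$ that
Player 1 wins under optimal play from $s$. Then
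\begin{equation}\label{eq:rec}
V(s)=\max\,\{V(s')+V(s'')\}\quad\text{or}\quad V(s)=\min\,\{V(s')+V(s'')\}
\end{equation}
according as Player 1 or Player 2 moves, the extremum being over all moves. At
the initial position $V=Zp^\star$, where $Z=\sum_{i,j}p_iq_j$.

Two pure strategies determine a binary \textbf{play tree} of positions. The
rectangles $A\times B$ at its leaves partition $[n]\times[m]$, where
$[n]=\{1,\dots,n\}$. To prove a guarantee for a strategy, it suffices to consider
pure strategies of the opponent.

\subsection{``In the weeds'' and ``the upper hand''}

\begin{defn}\label{def:lead}
Suppose the mover has a pool of size $a$ and the opponent has a pool of size
$b$. If $\ell(a)\le\ell(b)$, the mover \textbf{leads} and the opponent
\textbf{trails}. Otherwise the mover trails and the opponent leads. The
\textbf{level} of the position is $k=\min(\ell(a),\ell(b))$. A \textbf{standard
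bid} has size $\lfloor a/2\rfloor$ for a leader and $2^{k-1}$ for a trailer.
\end{defn}

In Nica's terms, a mover who leads has the upper hand and a mover who trails is
in the weeds. Our level is one more than his. Levels never increase during
play, and the winner leads in a terminal position.

For integers $a,b\ge0$ define
\[
F(a,b)=\sum_{j=2}^b\min\big(a,2^{\ell(j)}\big).
\]
This counts the pairs $(i,j)\in[a]\times[b]$ with $\ell(i)\le\ell(j)$, other than
$(1,1)$.

\begin{lem}\label{lem:split}
Let $a=a'+a''$ with $a',a'',b\ge1$. Then
\begin{equation}\label{eq:split}
F(a,b)+F(b,a')+F(b,a'')-ab=\Delta-2,
\end{equation}
where $\Delta$ is the following sum of nonnegative terms:
\[
\Delta=\sum_{j=2}^b\Big[\min\big(a,2^{\ell(j)}\big)
-\min\big(a',2^{\ell(j)-1}\big)-\min\big(a'',2^{\ell(j)-1}\big)\Big].
\]
We have $\Delta=0$ if $|a'-a''|\le1$, and also if $a',a''\ge2^{\ell(b)-1}$. If
$a,b\ge2^k$ and $a'<2^{k-1}$, then $\Delta\ge2^{k-1}$.
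\end{lem}

\begin{proof}
The pairs $(i,j)\in[a']\times[b]$ not counted by $F(b,a')$ are $(1,1)$ and those
with $\ell(i)<\ell(j)$. Hence
\begin{equation}\label{eq:compl}
a'b-F(b,a')=1+\sum_{j=2}^b\min\big(a',2^{\ell(j)-1}\big).
\end{equation}
Adding the same identity for $a''$ gives \eqref{eq:split}. Nonnegativity and the
two cases of vanishing hold term by term. In the last case, each of the
$2^{k-1}$ terms with $\ell(j)=k$ is at least $1$.
\end{proof}

For $a\ge2$ and $b\ge1$ put $N(a,b)=F(a,b)+2\cdot\one\{\ell(a)\le\ell(b)\}$. The
\textbf{regret} of a move that splits $a$ candidates into $a'$ and $a''$, against
an opponent with $b$ candidates, is the integer
\[
\rho=N(a,b)-\big(ab-N(b,a')-N(b,a'')\big).
\]
It depends only on sizes. Part (i) below is Nica's theorem, in the form we need.

\begin{prop}\label{prop:uniform}
\begin{itemize}
\item[(i)] Every move has $\rho\ge\Delta\ge0$, and standard bids have $\rho=0$.
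Thus, when all weights are $1$, the mover wins $N(a,b)$ pairs under optimal
play, and the optimal moves are those with $\rho=0$.
\item[(ii)] If a leader at level $k$ moves without regret, that player leads in
both children, and both have level at most $k-1$.
\item[(iii)] If a trailer at level $k$ moves without regret, that player leads
in exactly one child, and this child has level at most $k-1$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\nu$ be the number of children in which the mover's opponent leads. By
\eqref{eq:split},
\begin{equation}\label{eq:regret}
\rho=\Delta+2\big(\nu-\one\{\text{the mover trails}\}\big).
\end{equation}
If the mover trails, the larger part exceeds $2^{\ell(b)-1}$, so $\nu\ge1$. Hence
the bracket is nonnegative. A standard bid makes both the bracket and $\Delta$
vanish. Since $N(a,1)=0$, induction in \eqref{eq:rec} gives (i).

For a leader, $\rho=0$ forces the terms of $\Delta$ with $\ell(j)=k$ to vanish.
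This means $a',a''\le2^{k-1}$, which gives (ii). For a trailer, $\rho=0$ forces
$\nu=1$, which gives (iii).
\end{proof}

In case (iii) we call the child in which the lead changes the \textbf{success},
and the other child the \textbf{failure}.

\section{``Continuous Guess Who?''}\label{sec:cont}

\begin{defn}
The secrets $X,Y$ are as in Theorem \ref{thm:cont}, and the initial pools are
$(0,x]$ and $(0,y]$. The size of a pool is its Lebesgue measure. A move splits
the mover's pool into two Borel sets of positive size. Leading, trailing and the
level $k\in\mathbb Z$ are as in Definition \ref{def:lead}. Strategies are
measurable, and play never ends. A player \textbf{wins} if they lead in every
position from some time on. If neither does, the game is a draw.
\end{defn}

The opponent of a winner is eventually always in the weeds, so a win in this
sense is also a win in the sense of \cite{Nica}.

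\begin{defn}[Ranked strategy]
The rank of $\xi$ in a pool $A$ is the measure of $A\cap(0,\xi]$. Use ranks to
identify the pool with an interval $(0,a]$. At level $k$, cut each nonempty block
\[
(2^{j-1},2^j]\cap(0,a],\qquad j\le k,
\]
into two intervals of equal length, each open on the left and closed on the
right. Toss a fair coin, and accordingly bid all the left halves or all the
right halves. The candidates in these blocks are said to be \textbf{dealt}.
\end{defn}

A leader deals the whole pool and bids $a/2$. A trailer deals the ranks up to
$2^k$ and bids $2^{k-1}$. If the secret is dealt, then the answer is a fair coin
toss, and the value of $\ell$ at the secret's rank drops by exactly $1$.

In the next two lemmas, Player 1 uses the ranked strategy and Player 2 uses any
pure strategy. Either of them may start.

\begin{lem}\label{lem:kraft}
Fix $X=\xi$ and all of Player 1's coin tosses. The set of values of $Y$ for which
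$\xi$ is at some time not dealt has measure at most $2^{\ell(\xi)-1}$ if Player 1
starts, and at most $2^{\ell(\xi)}$ if Player 2 starts.
\end{lem}

\begin{proof}
The play is now determined by the answers that Player 2 receives. His possible
pools therefore form a binary tree, with depth equal to the number of answers.
Suppose that $\xi$ is first left undealt on Player 1's move number $t+1$. Its
rank $r$ then has $\ell(r)=\ell(\xi)-t$, and this exceeds the level. Since $r$ is
at most the size of her pool, Player 2's pool has size at most
$2^{\ell(\xi)-t-1}$.

This pool has depth $d=t$ if Player 1 starts, and $d=t+1$ otherwise. The pools at
which this first happens form an antichain in the tree, so $\sum2^{-d}\le1$ by
Kraft's inequality. Summing their sizes gives the result.
\end{proof}

\begin{lem}\label{lem:dealt}
Fix both secrets. Almost surely, if $X$ is dealt at every move then Player 1
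wins.
\end{lem}

\begin{proof}
Let $a_t$ be the size of her pool after $t$ of her moves. Let $Q_t=2^ta_t$,
stopped just before the first move at which $X$ is not dealt. While $X$ is
dealt, the two parts of the pool are equally likely to be kept. So $Q_t$ is a
nonnegative martingale, and it converges almost surely. If $X$ is always dealt,
then $Q_t\ge2^{\ell(X)-1}$ for all $t$, since $a_t$ is at least the rank of $X$.

Suppose that $X$ is always dealt and that Player 1 trails on infinitely many of
her turns. Each such bid succeeds with conditional probability $\frac12$, so
almost surely infinitely many succeed. After a success her pool size is a power
of $2$, and it remains one until her next bid as a trailer. At that bid, made at
some level $k$, her pool has size at least $2^{k+1}$ and she bids $2^{k-1}$.
Whatever the answer, $|Q_{t+1}-Q_t|\ge Q_t/2$. This cannot happen infinitely
often, because $Q_t$ has a positive limit.

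So she eventually leads on all her turns. After bisecting she also leads on
Player 2's turns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
The density of $Y$ is non-increasing, so a set of measure at most $r$ has
probability at most $\p(Y\le r)$. By the two lemmas and Fubini's theorem, a
ranked Player 1 who starts fails to win with probability at most
\[
\p\big(Y\le2^{\ell(X)-1}\big)=\p\big(\ell(Y)<\ell(X)\big)=1-\Phi .
\]
Exchanging the names of the players, a ranked Player 2 who moves second fails to
win with probability at most $\p(X\le2^{\ell(Y)})=\Phi$.
\end{proof}

\begin{rem}
Both lemmas fix $X$, so Player 2's strategy may depend on it. Thus
Theorem \ref{thm:cont} remains true when each player knows the secret that the
other is seeking. We make no such claim for Theorem \ref{thm:main}.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We return to the ordinary game, and allow either player to start. From now on
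$a=|A|$ and $b=|B|$. The letter $C$ denotes absolute constants, which may change
from line to line.

Fix $H\in[n]$ and call Player 1's candidates $1,\dots,H$ \textbf{heavy}. Let
$h=|A\cap[H]|$, so that the heavy candidates in $A$ have ranks $1,\dots,h$.
Define $\Lambda_H(s)=0$ if $h=0$, and otherwise
\[
\Lambda_H(s)=
\begin{cases}
F(h,b)+2\cdot\one\{\text{Player 1 leads}\}&\text{if Player 1 is to move},\\
hb-F(b,h)-2\cdot\one\{\text{Player 2 leads}\}&\text{if Player 2 is to move}.
\end{cases}
\]
Here leading still refers to the full sizes $a$ and $b$. At a terminal position,
$\Lambda_H$ is the number of pairs with a heavy first entry that Player 1 wins.
By Proposition \ref{prop:uniform}, $\Lambda_n$ is the function $V$ of the uniform
game. The \textbf{$H$-gain} of a move is
$\Lambda_H(s')+\Lambda_H(s'')-\Lambda_H(s)$. The $n$-gain of a move by Player 2 is
its regret.

\begin{lem}\label{lem:gain}
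Every move by Player 2 has nonnegative $H$-gain. For a standard bid by Player 1:
\begin{itemize}
\item[(i)] If $h\ne1$, the $H$-gain is $0$ provided that the bid is the ranked
one, or that it divides the heavy candidates as equally as possible.
\item[(ii)] If $h=1$, the $H$-gain is $+1$ when she trails and bids the heavy
candidate, and $-1$ otherwise.
\end{itemize}
\end{lem}

\begin{proof}
The case $h=0$ is trivial. Let $\theta\ge0$ be the bracket in \eqref{eq:regret}.
For a move by Player 2, apply \eqref{eq:split} to his split of $b$, against an
opponent of size $h$. The gain is $\Delta+2\theta\ge0$.

For (i) with $h\ge2$, both children contain a heavy candidate. Apply
\eqref{eq:split} to the split of $h$, against an opponent of size $b$. The gain
is $-\Delta-2\theta$, and $\theta=0$ because the bid is standard. The ranked bid
either divides $h$ as equally as possible or leaves at least $2^{\ell(b)-1}$
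heavy candidates in each part. So $\Delta=0$ by Lemma \ref{lem:split}.

For (ii), $\Lambda_H(s)$ is $b+1$ if she leads and $b-1$ if she trails. In the
child containing the heavy candidate, $\Lambda_H$ is $b$ if she leads there and
$b-2$ if not.
\end{proof}

\subsection{The ranked strategy is nearly optimal}

In this subsection Player 1 uses the ranked strategy and Player 2 uses any pure
strategy. Let $R$ be the sum of his regrets over the play tree. Call a
non-terminal position \textbf{lonely} if Player 1 is to move and $h=1$. Let $T$
be the maximum, over $H$, of the number of lonely positions in the play tree.

Say that $(i,j)$ \textbf{favors} Player 1 if $\ell(i)<\ell(j)$, or if
$\ell(i)=\ell(j)$ and she starts. Let $\Phi_1$ be the probability that $(X,Y)$
favors her. Normalize $p_n=q_m=1$, so that $Z\ge nm$, and put $\eta=p_1q_1-1$.

\begin{lem}\label{lem:layers}
We have $\;Z\big(\p(\text{\rm Player 1 wins})-\Phi_1\big)\ge R-1-\eta(T+1)$.
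\end{lem}

\begin{proof}
Let $\Win(H,J)$ be the number of pairs in $[H]\times[J]$ that she wins, and let
$S(H,J)$ be the number that favor her. At the root $\Lambda_H=S(H,m)\pm1$. Summing
Lemma \ref{lem:gain} over the tree gives
\[
\Win(H,m)\ge S(H,m)-1-T,\qquad \Win(n,m)\ge S(n,m)-1+R.
\]
Given $H$ and $J$, the $i\le H$ for which $(i,J)$ favors her form an initial
segment $[H_0]$, possibly empty. By monotonicity of $\ell$,
\[
S(H,J)=S(H_0,J)=S(H_0,m)-H_0(m-J).
\]
Therefore $\Win(H,J)\ge\Win(H_0,m)-H_0(m-J)\ge S(H,J)-1-T$.

Finally, set $p_{n+1}=q_{m+1}=0$ and write
\[
p_iq_j=\sum_{H\ge i,\ J\ge j}(p_H-p_{H+1})(q_J-q_{J+1}).
\]
The coefficients on the right are nonnegative. The one for $(H,J)=(n,m)$ is $1$,
and all the others together sum to $\eta$. Take this combination of the
inequalities above.
\end{proof}

It remains to bound $T$. Put $\beta(k)=3^k/\sqrt{k+1}$, and note that
$3/\sqrt2\le\beta(k+1)/\beta(k)\le3$.

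\begin{lem}\label{lem:piece}
Fix $H$ and a position $s$ of level $k$ in the play tree. Among the positions
reached from $s$ by moves without regret, including $s$ itself, at most
$C\beta(k)$ are lonely.
\end{lem}

\begin{proof}
We consider only these positions. Call one a \emph{checkpoint} if the trailer is
to move. We may assume that $s$ is a checkpoint. Otherwise we treat its two
children separately, using Proposition \ref{prop:uniform}(ii).

\emph{The shape of the tree.} By Proposition \ref{prop:uniform}, a checkpoint has
at most three next checkpoints, all of lower level. They are the success, one
move later, and the two children of the failure, two moves later. Label these
$0,1,2$. Each checkpoint is then described by a word of some length $i\le k$. If
the word has $z$ zeros, the checkpoint has depth $2i-z$ below $s$. So the number
of checkpoints with a given word length $i$ and a given depth is at most
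\begin{equation}\label{eq:width}
\max_z\binom iz2^{i-z}\le C\beta(i).
\end{equation}

\emph{When $h$ reaches $1$.} Call a position with Player 1 to move
\emph{saturated} if $h\ge\min(a,2^{\ell(b)})$. Such a position is not lonely. We
claim that her next turn is saturated too. This is clear if $h=a$. Otherwise she
trails at some level $j$, with $h\ge2^j$. After a success all her candidates are
heavy. After a failure she keeps at least $2^{j-1}$ heavy candidates, and
Player 2's reply leaves him with $b\le2^{j-1}$. This proves the claim.

Hence no position on the path to a lonely position is saturated. Each of her
moves on this path therefore replaces $h$ by $\lfloor h/2\rfloor$ or
$\lceil h/2\rceil$. If $h_0$ is the value of $h$ at $s$, then $h$ first equals $1$
after $\lfloor\log_2h_0\rfloor$ or $\lceil\log_2h_0\rceil$ of her moves. The first
checkpoint with $h=1$ comes at most one move later. So its depth lies in a fixed
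set of at most four values.

\emph{Counting.} Each lonely position is a checkpoint with $h=1$, or is the
failure of Player 2's move at such a checkpoint. Under the ranked strategy, a
checkpoint with $h=1$ passes its heavy candidate to at most two of its three
next checkpoints. If its word has length $i$, it thus accounts for at most
$2^{k-i+1}$ checkpoints with $h=1$, itself included. By \eqref{eq:width}, the
number of lonely positions is at most
\[
C\sum_{i=0}^k\beta(i)2^{k-i}
\le C\beta(k)\sum_{r\ge0}\Big(\frac{2\sqrt2}{3}\Big)^r\le C\beta(k).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:T}
There is an absolute constant $C_0$ such that, for every integer $j\ge0$,
\[
T\le C_0\,\beta(j)\big(1+R+nm\,4^{-j}\big).
\]
\end{lem}

\begin{proof}
Mark the root and every position at which Player 2 moves with positive regret.
Apply Lemma \ref{lem:piece} at the root and at both children of each such move.
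This gives $T\le C\sum\beta(k)$, the sum being over the levels $k$ of the marked
positions. Regrets are integers, so at most $1+R$ positions are marked. Those of
level at most $j$ contribute at most $C\beta(j)(1+R)$.

Now let $k>j$. Call a position \emph{large} if $ab\ge4^k/8$. The large positions
form a subtree whose leaves are disjoint rectangles. So it has at most
$8nm/4^k$ leaves, and no more branching positions than that. A ranked move at
level $k$ or higher has two large children. Hence Player 1 makes at most
$8nm/4^k$ such moves.

Every marked position of level $k$, except the root, is a child of one of these
moves. If the root has level $k$, then $1\le4nm/4^k$. So at most $20nm/4^k$ marked
positions have level $k$. Since $\sum_{k>j}\beta(k)4^{-k}\le3\beta(j)4^{-j}$, the
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We have $\eta\le3\delta$. If $3C_0\delta>1$, the assertion is trivial for a large
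enough $C$. Otherwise let $j\ge0$ be the largest integer with
$3C_0\delta\beta(j)\le1$. Lemma \ref{lem:T} gives $\eta T\le1+R+nm4^{-j}$, and then
Lemma \ref{lem:layers} gives
\[
\p(\text{Player 1 wins})\ \ge\ \Phi_1-\frac{2+\eta}{nm}-4^{-j}.
\]
By maximality, $3^{j+2}>\sqrt{j+2}/(C_0\delta)$. Thus $\log(1/\delta)\le C(j+2)$ and
$3^{-j}\le C\delta/\sqrt{\log(1/\delta)}$. It follows that
$4^{-j}\le C\ep(\delta)$. This proves the bound for Player 1. Either player was
allowed to start, so exchanging their names proves the bound for Player 2.
\end{proof}

The same lemmas show that no bounded bias can be exploited on a large board,
beyond $\Phi$, without departing from the bid sizes of the uniform game.

\begin{prop}\label{prop:noregret}
Let the weights be arbitrary, and let the initial position have level $k$.
Against an opponent who only makes moves without regret, the ranked strategy
wins with probability at least $\Phi_1-C(1+\eta)(3/4)^k$.
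\end{prop}

\begin{proof}
Lemma \ref{lem:piece} gives $T\le C3^k$. Apply Lemma \ref{lem:layers} with
$Z\ge nm\ge4^{k-1}$.
\end{proof}

\subsection{The advantage of waiting}

Now give the heavy candidates weight $1+\delta$, and all other candidates of both
players weight $1$. Define the \textbf{excess} of a position by
\[
e(s)=V(s)-\Lambda_n(s)-\delta\Lambda_H(s).
\]
It vanishes at terminal positions. By \eqref{eq:rec}, $e(s)$ is the maximum or
minimum over moves of the quantity
\begin{equation}\label{eq:yield}
e(s')+e(s'')+(n\text{-gain})+\delta\cdot(H\text{-gain}),
\end{equation}
which we call the \textbf{yield} of the move.

We use two families of positions with $h$ heavy candidates:
\begin{align*}
W_i(h)&:\quad\text{Player 1 is to move, }b=2^i\text{ and }a\ge2^{i+1};\\
U_i(h)&:\quad\text{Player 2 is to move, }a=2^i\text{ and }b>2^i.
\end{align*}
Player 1 trails in the first and leads in the second. Both are terminal for
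$i=0$. Call $(i,h)$ \textbf{admissible} if $h\ge2^i$, or $h\le2$, or $h=3\cdot2^r$
for some $r\ge0$.

Set $w_i(h)=u_i(h)=0$ if $h=0$ or $h\ge2^i$. Otherwise, with
$h^-=\lfloor h/2\rfloor$ and $h^+=\lceil h/2\rceil$, set
\begin{equation}\label{eq:wu}
\begin{aligned}
w_i(h)&=u_{i-1}(h^-)+2w_{i-1}(h^+)-\one\{h=1\},\\
u_i(h)&=w_{i-1}(h)+u_{i-1}(h^-)+u_{i-1}(h^+)-\one\{h=1\},
\end{aligned}
\end{equation}
with the two exceptions $w_1(1)=1$ and $w_2(3)=2$. Let $M_k$ be the maximum of
$|w_i(h)|$ and $|u_i(h)|$ over admissible pairs with $i\le k$. By induction
$M_k\le(3^k-1)/2$.

\begin{lem}\label{lem:endgame}
Suppose that $k\ge2$, that $\delta2^k\le\frac14$, and that
$\delta(3M_{k-2}+1)\le2$. Let $(i,h)$ be admissible. Then $e\ge\delta w_i(h)$ on
$W_i(h)$ if $i\le k$, and $e\ge\delta u_i(h)$ on $U_i(h)$ if $i\le k-1$.
\end{lem}

\begin{proof}
We use induction on $i$, the case $i=0$ being clear. Player 1 follows the ranked
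strategy with two exceptions. In $W_1(1)$ she bids the heavy candidate, and in
$W_2(3)$ she bids two heavy candidates. All her bids are standard, so their
$n$-gain is $0$, and their $H$-gain is given by Lemma \ref{lem:gain}. All pairs
that occur below are admissible. We will use
\begin{equation}\label{eq:costly}
2^{i-1}-\delta4^i\ \ge\ \delta4^i\qquad(i\le k).
\end{equation}

\underline{Case I:} $s\in W_i(h)$. Let her bid contain $h'$ heavy candidates, and
put $h''=h-h'$. The success lies in $U_{i-1}(h')$. We claim that the failure $f$
has $e(f)\ge2\delta w_{i-1}(h'')$.

At $f$ we have $b=2^i$ and $a\ge2^i$. If Player 2 bisects, both children lie in
$W_{i-1}(h'')$. His gains are nonnegative, so the yield is at least
$2\delta w_{i-1}(h'')$. Any other move has regret at least $2^{i-1}$, by
Lemma \ref{lem:split}. All weights are at least $1$, so $V\ge\Lambda_n$ in both
children. The yield is therefore at least $2^{i-1}-\delta\Lambda_H(f)$. By
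\eqref{eq:compl} we have $\Lambda_H(f)\le4^i$. So by \eqref{eq:costly} the yield is
at least $\delta4^i\ge2\delta M_{i-1}$. This proves the claim.

It follows that
\[
e(s)\ge\delta\big(u_{i-1}(h')+2w_{i-1}(h'')+H\text{-gain of her bid}\big).
\]
For a ranked bid, the right side is $\delta w_i(h)$. In the two exceptional cases
it is $\delta(0+0+1)$ and $\delta(u_1(2)+2w_1(1)+0)=2\delta$, as required.

\underline{Case II:} $s\in U_i(h)$, with $i\le k-1$. Let Player 2 split his pool
into parts of sizes $b'\le b''$. Put
\[
g=u_{i-1}(h^-)+u_{i-1}(h^+)-\one\{h=1\},
\]
so that $u_i(h)=w_{i-1}(h)+g$. In a child where his pool exceeds $2^{i-1}$,
Player 1 leads. She bisects into $U_{i-1}(h^-)$ and $U_{i-1}(h^+)$, so such a
child has excess at least $\delta g$.

If $b'=2^{i-1}$, one child lies in $W_{i-1}(h)$ and the other is of the kind just
described. The yield is at least $\delta u_i(h)$.

If $b'>2^{i-1}$, the regret is at least $2$ by \eqref{eq:regret}. So the yield is at
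least $2+2\delta g$. This is at least $\delta u_i(h)$, because
\[
\delta\big(w_{i-1}(h)-g\big)\le\delta(3M_{k-2}+1)\le2.
\]

If $b'<2^{i-1}$, the regret is at least $2^{i-1}$ by Lemma \ref{lem:split}. By
making standard bids, Player 1 then holds him to at most $N(b,a)-2^{i-1}$ pairs.
Since $N(b,a)\le4^i$, these have weight at most $N(b,a)-2^{i-1}+\delta4^i$. The
rectangle has total weight $ab+\delta hb$, while $\Lambda_n(s)=ab-N(b,a)$ and
$\Lambda_H(s)\le hb$. So the yield is at least $2^{i-1}-\delta4^i$. By
\eqref{eq:costly}, this is at least $\delta u_i(h)$.
\end{proof}

The next lemma shows that these excesses are as large as
Lemma \ref{lem:piece} permits, and that the largest ones favor Player 1.

\begin{lem}\label{lem:asym}
There is a constant $\kappa>0$ such that, as $k\to\infty$,
\[
\max_{r\ge0}w_k(3\cdot2^r)\ \sim\ M_k\ \sim\ \kappa\,3^k/\sqrt k .
\]
\end{lem}

\begin{proof}
The definition gives the following values of $(w_i(h),u_i(h))$:
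\[
\begin{array}{c|cccc}
 & i=0 & i=1 & i=2 & i\ge3\\ \hline
h=1 & (0,0) & (1,-1) & (1,-1) & (1,-1)\\
h=2 & (0,0) & (0,0) & (1,-2) & (1,-1)\\
h=3 & (0,0) & (0,0) & (2,-1) & (1,-1)
\end{array}
\]
Let $\mathcal W=\sum_{i,r\ge0}w_i(3\cdot2^r)x^iz^r$, and define $\mathcal U$ in the
same way. By the last row of the table, their terms with $r=0$ are
\[
\tau=2x^2+\frac{x^3}{1-x}\qquad\text{and}\qquad\lambda=-\frac{x^2}{1-x}.
\]
For $i,r\ge1$ and $h=3\cdot2^r$, the recursion \eqref{eq:wu} always holds. Indeed,
if $h\ge2^i$ then all its terms are zero. Hence
\[
\mathcal W=\tau+xz(\mathcal U+2\mathcal W),\qquad
\mathcal U=\lambda+x(\mathcal W-\tau)+2xz\,\mathcal U .
\]
With $D=(1-2xz)^2-x^2z$, the solution is
\begin{equation}\label{eq:gf}
\mathcal W=\frac{(1-2xz)\tau+xz(\lambda-x\tau)}{D},\qquad
\mathcal U=\frac{x\tau+(1-2xz)(\lambda-x\tau)}{D}.
\end{equation}
At $x=\frac13$ we have $\tau=\frac{15}{54}$ and $\lambda-x\tau=-\frac{14}{54}$. So
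both numerators equal $\frac1{162}$ at $(x,z)=(\frac13,1)$.

Expand $1/D=\sum_{j\ge0}(x^2z)^j(1-2xz)^{-2j-2}$. The coefficient of $x^kz^r$ is
\[
d_{k,r}=\binom{k+1}{2(k-r)+1}2^{2r-k}
=3^{k+1}\,\p\big(\mathrm{Bin}(k+1,\tfrac13)=2(k-r)+1\big).
\]
Let $\varphi$ be the centered normal density of variance $\frac29$. The de
Moivre--Laplace local limit theorem states that
$\sqrt k\,\p(\mathrm{Bin}(k,\frac13)=j)-\varphi((j-k/3)/\sqrt k)\to0$ uniformly in
$j\in\mathbb Z$. Put $\varphi_{k,r}=\varphi((5k/3-2r)/\sqrt k)$. For fixed $t\ge0$
and $t'\in\{0,1\}$ we obtain, uniformly in $r$,
\[
\sqrt k\,3^{-k}d_{k-t,\,r-t'}=3^{1-t}\varphi_{k,r}+o(1).
\]
For all $t\le k$, the left side is at most
$C3^{-t}\sqrt{k/(k-t+1)}\le C3^{-t}\sqrt{t+1}$.

The numerators in \eqref{eq:gf} have bounded coefficients and degree one in $z$.
Dominated convergence in the sum over $t$ therefore gives, uniformly in $r$,
\[
\sqrt k\,3^{-k}\,w_k(3\cdot2^r)=\tfrac1{54}\varphi_{k,r}+o(1).
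\]
The same holds for $u_k(3\cdot2^r)$. All other admissible values are bounded. The
lemma follows with $\kappa=\varphi(0)/54$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
\emph{The parameters.} Let $k$ be the largest integer with
$\delta(3M_{k-2}+1)\le2$. Choose $H=3\cdot2^r$ to maximize $w_k(H)$. As $\delta\to0$
we have $k\to\infty$. By maximality of $k$ and Lemma \ref{lem:asym},
\[
2-o(1)\ \le\ \delta\,w_k(H)\ \le\ 6+o(1).
\]
Hence $\delta\asymp\sqrt k\,3^{-k}$. This gives $k\asymp\log(1/\delta)$ and
$4^{-k}\asymp\ep(\delta)$, and also $\delta2^k\to0$. So Lemma \ref{lem:endgame}
applies when $\delta$ is small. Moreover $H<2^k$, since $w_k(H)\ne0$.

The initial position of $\Gamma_0$ lies in $W_k(H)$. Thus Player 1 can secure
weight at least
\[
V_0=F(2^{k+1},2^k)+\delta F(H,2^k)+\delta w_k(H),
\]
out of a total weight $Z_0\le3\cdot4^k$.

\emph{The continuous game.} Let $X$ have density proportional to
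$1+\delta\one_{(0,H]}$ on $(0,2^{k+1}]$, and let $Y$ be uniform on $(0,2^k]$. Put
$\Phi_\infty=\p(\ell(X)\le\ell(Y))$. The secrets of $\Gamma_K$ are distributed as
$\lceil2^KX\rceil$ and $\lceil2^KY\rceil$. Scaling and rounding in this way changes
the event in \eqref{eq:Phi} only when $X,Y\le2^{-K}$. Hence
$\Phi(\Gamma_K)\to\Phi_\infty$.

Within the square $(0,1]^2$, the event $\ell(X)\le\ell(Y)$ has area $\frac23$.
Therefore
\[
Z_0\Phi_\infty=F(2^{k+1},2^k)+\delta F(H,2^k)+\tfrac23(1+\delta).
\]
For small $\delta$ this is at most $V_0-1$. So
\begin{equation}\label{eq:gap}
V_0/Z_0\ \ge\ \Phi_\infty+\tfrac13\,4^{-k}\ \ge\ \Phi_\infty+c\,\ep(\delta).
\end{equation}

\emph{Waiting.} Let $v(b)$ be the value of $V$ when Player 1 is to move with her
initial pool from $\Gamma_0$, and Player 2 has $b$ candidates. Set $v(0)=v(1)=0$.
We claim that
\begin{equation}\label{eq:support}
v(b)\ \ge\ V_0+3\cdot2^{k-1}(b-2^k)\qquad\text{for all }b\ge0.
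\end{equation}
We have shown this for $b=2^k$. In general $v(b)\ge F(2^{k+1},b)$, by comparison
with the uniform game. The increment $F(2^{k+1},b)-F(2^{k+1},b-1)$ is at most
$2^k$ for $b\le2^k$, and equals $2^{k+1}$ for $b>2^k$. So for $b\ne2^k$,
\[
v(b)\ \ge\ F(2^{k+1},2^k)+2^{k-1}+3\cdot2^{k-1}(b-2^k).
\]
Since $V_0-F(2^{k+1},2^k)\le2\delta4^k\le2^{k-1}$, this proves \eqref{eq:support}.

In $\Gamma_K$, let Player 1 bid all her candidates of even rank on each of her
first $K$ turns, whether or not she trails. Afterwards she plays optimally. The
first $K$ bids divide her candidates into $2^K$ classes, each a copy of her pool
in $\Gamma_0$.

Fix the class containing her secret. This fixes the answers to her first $K$
questions. Player 2's first $K$ moves then divide his $2^{k+K}$ candidates into
at most $2^K$ sets, counting any singletons with which he wins early. Pad the
list of their sizes with zeros to get $2^K$ numbers with average $2^k$. By
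\eqref{eq:support}, Player 1 wins weight at least $2^KV_0$ on this class.

In total she wins weight at least $4^KV_0$ out of $4^KZ_0$. By \eqref{eq:gap},
$p^\star(\Gamma_K)\ge\Phi_\infty+c\,\ep(\delta)$ for every $K$.

Finally, suppose that Player 1 uses only bid sizes that are optimal in the
uniform game. Then her moves have no regret. Apply
Proposition \ref{prop:noregret} with the names of the players exchanged. A ranked
Player 2 holds her to $\Phi(\Gamma_K)+C(3/4)^{k+K}=\Phi_\infty+o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} N.~Alon and A.~Orlitsky, A lower bound on the expected length of
one-to-one codes, \emph{IEEE Trans. Inform. Theory} 40 (1994), 1670--1672.

\bibitem{AST} N.~Ardimanov, O.~Shayevitz and I.~Tamo, Minimum guesswork with an
unreliable oracle, arXiv:1811.08528.

\bibitem{CT} M.-L.~Cauwet and O.~Teytaud, Surprising strategies obtained by
stochastic optimization in partially observable games, arXiv:1807.01877.

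\bibitem{Condon} A.~Condon, The complexity of stochastic games,
\emph{Inform. and Comput.} 96 (1992), 203--224.

\bibitem{Cover} T.~M.~Cover, On the competitive optimality of Huffman codes,
\emph{IEEE Trans. Inform. Theory} 37 (1991), 172--174.

\bibitem{Cushing} D.~Cushing, S.~Gipp, E.~Levick, E.~Rickinson and
D.~I.~Stewart, Optimal play in `Guess Who?', arXiv:2508.00799.

\bibitem{Duel} N.~Immorlica, A.~T.~Kalai, B.~Lucier, A.~Moitra, A.~Postlewaite
and M.~Tennenholtz, Dueling algorithms, arXiv:1101.2883.

\bibitem{Massey} J.~L.~Massey, Guessing and entropy, \emph{Proc. IEEE Int.
Symp. Inform. Theory} (1994), 204.

\bibitem{Nica} M.~Nica, Optimal strategy in ``Guess Who?'': beyond binary
search, \emph{Probab. Engrg. Inform. Sci.} 30 (2016); arXiv:1509.03327.

\bibitem{ONeill} B.~O'Neill, Optimal guessing in `Guess Who',
\emph{PLoS ONE} 16(3) (2021), e0247361.

\end{thebibliography}

\end{document}
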